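# Grouping Words up to the Template Bound: A Min–Max Theorem for Sentence Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing words by groups shrinks a vocabulary, but it can make different sentences identical. One cause is the pigeonhole principle: with C groups, the sentences matching a template with d variables have at most $C^d$ representations. We prove that this is essentially the only cause. For every finitely supported distribution on sentences, the largest entropy that C groups can retain equals, up to a factor $1-O(\log\log C/\log C)$, the least cost of naming a template and paying $\log C$ bits per variable. Moreover, if no template with d variables matches more than $K^d$ of the N sentences of a corpus, for any d, then $K((\log N)/\varepsilon)^{O(1)}$ groups represent all but an ε fraction of the sentences uniquely. Both the exceptional fraction and a factor of order $\log N/\log\log N$ are unavoidable. All constants are independent of vocabulary size and sentence length, and random grouping attains the bounds in expectation. The proof extracts templates from grouped text using the polynomial Freiman–Ruzsa theorem.

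## 1 Introduction

A language can often be written with far fewer symbols than it has words, because context resolves the resulting ambiguity. Chubarian et al. (2021) use this observation to build input representations for NLP models. They replace each word by a group, with the aim that every sentence keeps its own representation. Their formal guarantee concerns a proxy for this aim, the entropy of a single grouped token.

The proxy does not control what happens to sentences. Take the four sentences formed by "cats" or "dogs" followed by "run" or "sleep". Putting the nouns in one group and the verbs in another maximizes unigram entropy for two groups, yet it makes all four sentences identical. This leaves the underlying question open:

*"How many groups does a language need, and which property of the language decides it?"*

There is a simple necessary condition. Consider the template "the $x$ that chased the $y$ was a small $x$". It has two variables, so under C groups its instances have at most $C^2$ representations. If the corpus contains 10,000 of them, we need 100 groups. Every template gives such a bound. However, templates overlap in complicated ways, and a single grouping must serve all of them at every position. So we ask:

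*"If no template is overloaded, is there a good grouping?"*

We show that there is, provided we allow polylogarithmically more groups and a small fraction of ambiguous sentences. No Markov, mixing or geometric assumption is needed.

Our results are the following.

1. *A min–max theorem.* For every finitely supported distribution, the maximum sentence entropy over groupings and the minimum description cost over templates agree within a factor $1-O(\log\log C/\log C)$. They agree within a constant factor for every $C\ge2$ (§3, §4).

2. *The number of groups.* The pigeonhole bound, multiplied by $((\log N)/\varepsilon)^{O(1)}$, suffices to represent a $1-\varepsilon$ fraction of any N-sentence corpus uniquely (§3, §4).

3. *Limits.* Examples show that neither result can be made exact, and that templates with several variables and with repeated variables are both needed (§5).

## 2 Related work

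For unigram entropy, Chubarian et al. (2021) obtain an approximation ratio of about 1/4, and Cicalese et al. (2017) come within 0.09 bits of the optimum. Geiger and Temmel (2014) characterize when a given grouping preserves the entropy rate of a Markov chain, and Geiger and Hofer-Temmel (2015) construct such groupings from graphs. We characterize the optimal value for whole sentences under an arbitrary finitely supported distribution.

The closest earlier result is the theorem of Slepian and Wolf (1973), with one-shot versions such as that of Zimand (2015). There, each source has its own encoder. In our terms, each position has its own grouping, and the constraints come from templates without repeated variables. The usual union bound relies on independent collisions at different positions, which a shared grouping does not provide. Our theorem can be read as a one-shot Slepian–Wolf theorem for any number of identical encoders.

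Shared encoders have been analyzed for special inputs. Chung and Vadhan (2008) reuse one hash function when every item has high entropy given the earlier items. Riis and Gadouleau (2019) prove a max-flow min-cut theorem for terms built from shared function symbols and independent inputs. We know of no earlier characterization for a shared grouping of arbitrary sentences.

Our bound on the number of groups has the form of the Kahn–Kalai threshold theorems (Frankston et al., 2021; Park and Pham, 2024), in which a counting obstruction is correct up to logarithms. We do not use those theorems. Our templates are the patterns of Angluin (1980), with each variable standing for one word.

The proof uses the polynomial Freiman–Ruzsa theorem (Gowers et al., 2025) and the linear relation between slice rank and analytic rank (Adiprasito et al., 2021; Cohen and Moshkovitz, 2022; Lampert, 2024). Passing from closure under sums and products to copies of coordinates is the idea behind long-code tests (Bellare et al., 1998) and Kneser's theorem for codes (Mirandola and Zémor, 2015).

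## 3 Algorithm and Guarantees

Logarithms are in base 2, and all implied constants are absolute. Let $\mathbb V$ be a finite vocabulary. A *language* is a random sentence X over $\mathbb V$ with finite support. A *grouping* is a map $\gamma:\mathbb V\to[C]$, applied to sentences word by word. Put

$$\mathrm{OPT}_C(X)=\max_\gamma H(\gamma(X)).$$

This objective measures the information available to all downstream tasks at once. For any target Y, we have $H(Y\mid\gamma(X))-H(Y\mid X)\le H(X)-H(\gamma(X))$, with equality when $Y=X$.

### 3.1 Random Grouping

We use a variant of the random grouping of Chubarian et al. (2021) in which group sizes are not prescribed.

**Algorithm 1** Random Grouping

```
Input: vocabulary V
Parameter: number of bits k
Output: grouping γ into 2^k groups
1: for each word w in V do
2:     draw independent uniform bits r_1(w), ..., r_k(w)
3:     γ(w) ← (r_1(w), ..., r_k(w))
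4: end for
5: return γ
```

### 3.2 The Template Bound

A *template* is a string of words and variables. Its *dimension* is its number of distinct variables. A sentence *matches* the template if it is obtained by substituting one word for each variable, using the same word at all occurrences of that variable. Different variables may receive the same word.

A *cover* τ assigns to each sentence a template that it matches. We also write τ for the random template $\tau(X)$. For real $C\ge2$, define the *template cost*

$$\Lambda_C(X)=\min_\tau\big\{H(\tau)+\mathbb E\dim\tau\cdot\log C\big\}.\tag{1}$$

Given its template, a grouped sentence has at most $C^{\dim\tau}$ possible values. Hence every grouping γ into C groups satisfies

$$H(\gamma(X))\le\Lambda_C(X).\tag{2}$$

### 3.3 Main Results

Our main theorem reverses (2) at the price of slightly more groups.

**Theorem 1.** *There is an absolute constant β with the following property. For every language X, real $C\ge2$ and $\varepsilon\in(0,1/2]$, if $2^k\ge C((\log C)/\varepsilon)^\beta$, then Algorithm 1 satisfies*

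$$\mathbb E_\gamma H(\gamma(X))\ge(1-\varepsilon)\Lambda_C(X).$$

Keeping the number of groups fixed gives the min–max theorem.

**Theorem 2.** *For every language X and integer $C\ge4$,*

$$\Big(1-O\Big(\frac{\log\log C}{\log C}\Big)\Big)\Lambda_C(X)\le\mathrm{OPT}_C(X)\le\Lambda_C(X).$$

*Also, $\mathrm{OPT}_C(X)=\Omega(\Lambda_C(X))$ for every integer $C\ge2$. Algorithm 1 with $k=\lfloor\log C\rfloor$ attains both lower bounds in expectation.*

A *corpus* S is a finite set of sentences. Its *density* $K(S)$ is the least $K\ge1$ such that every template of dimension d matches at most $K^d$ sentences of S, for all d. A sentence is *uniquely represented* if no other sentence of S has the same grouped form.

**Theorem 3.** *Let S have $N\ge2$ sentences, and let $\varepsilon\in(0,1/2]$. A grouping that represents every sentence uniquely needs at least $K(S)$ groups. Algorithm 1, with a suitable number of groups at most*

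$$K(S)\Big(\frac{\log N}{\varepsilon}\Big)^{O(1)},$$

*uniquely represents at least a $1-\varepsilon$ fraction of S in expectation.*

The two statements can be compared directly by passing to sub-corpora. Let $K_\varepsilon$ be the least density of a sub-corpus with at least $(1-\varepsilon)N$ sentences. Keeping $(1-\varepsilon)N$ sentences distinct requires $K_\varepsilon$ groups. Keeping $(1-2\varepsilon)N$ sentences distinct is possible with $K_\varepsilon((\log N)/\varepsilon)^{O(1)}$ groups.

## 4 Entropy Maximization as Template Minimization

Both a template and a grouped sentence reveal the sentence length. Therefore $\Lambda_C(X)$ and $H(\gamma(X))$ each equal the entropy of the length plus their average value at a fixed length. It suffices to treat $X\in\mathbb V^n$.

Let $r_1,r_2,\ldots:\mathbb V\to\mathbb F_2$ be independent uniform maps, independent of X. From now on, **H is entropy with respect to X alone: all other random choices are held fixed and then averaged out.** The symbol $\mathbb E$ averages over everything. Define

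$$v_j=r_j(X)\in\mathbb F_2^n,\qquad W_j=(v_1,\ldots,v_j),$$

$$h(k)=H(W_k),\qquad s_j=H(v_{j+1}\mid W_j).$$

Then $h(k)=s_0+\dots+s_{k-1}$ is the expected entropy retained by Algorithm 1. By exchangeability, the *slopes* satisfy $s_0\ge s_1\ge\cdots$.

A *fresh vector* is $v=r(X)$ for a new independent uniform map r. *Auxiliary randomness* is independent of X and all the $r_j$, and a *randomized cover* may depend on it. The bounds in Lemmas 1–4 are linear in the entropies involved. We can therefore apply them to conditional laws of X and average. Their proofs are in Appendix B.

A *block family* P is a family of disjoint nonempty sets of positions. Let $L_P\subseteq\mathbb F_2^n$ be the span of their indicator vectors. Suppose X is obtained by filling one template with independent uniform words from a huge vocabulary. Then every $v_j$ is nearly uniform on a coset of $L_P$, where the blocks record the occurrences of the variables. The first slopes are all close to $|P|$. Our first lemma is a converse.

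**Lemma 1.** *Let $\delta=s_0-s_3$. There is a block family P, determined by $(r_1,v_1)$, such that, for a fresh vector v,*

$$\mathbb E|P|\le s_0+O(\delta),\qquad H(v\bmod L_P\mid v_1)=O(\delta),$$

*and X is nonconstant on $O(\delta)$ blocks of P in expectation.*

Applying this recursively to the positions outside the constant blocks gives a first comparison with the template cost.

**Lemma 2.** *$\Lambda_2(X)=O(s_0)$.*

To obtain a ratio near one, we apply Lemma 1 after conditioning on many bits. The resulting blocks depend on the random grouping, whereas a cover must depend on the sentence alone. We remove this dependence by keeping the blocks that appear for most groupings.

**Lemma 3.** *Fix a set G of positions, and put $\sigma_i=H(v_{i+1}|_G\mid W_i)$. Let $j\ge0$, $k\ge j+4$ and $\delta=\sigma_j-\sigma_{j+3}$. There is a block family Q inside G, determined by X and auxiliary randomness, such that X is constant on each block and:*

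1. *$\mathbb E|Q|\le\sigma_j+O(\delta)$;*
2. *$H(v|_{G\setminus\bigcup Q}\mid W_{j+1},Q)=O(\delta)$ for a fresh vector v;*
3. *$H(Q\mid W_k)=O(2^{-(k-j)/4}h(k))$.*

Iteration produces a template whose dimension is about the slope and which can almost be read from the grouped sentence.

**Lemma 4.** *There is an absolute constant $c>0$ such that, for all $j\ge0$ and $k\ge j+4$, some randomized cover τ satisfies*

$$H(\tau\mid W_k)=O\big(2^{-c(k-j)}h(k)\big),$$

$$\mathbb E\dim\tau\le s_j+O(s_j-s_{j+3})+O\big(2^{-c(k-j)}h(k)\big).$$

We finish by choosing a cover that best balances low dimension against being readable from $W_k$. Its variables must carry almost k bits each, since otherwise Lemma 4 would improve it.

*Proof of Theorem 1.* Fix integers $4\le t\le k$. Put $\lambda=2^{-ct/2}$, and assume $\lambda k\le1$. Choose a cover τ minimizing

$$F(\tau)=H(\tau\mid W_k)+\lambda\,\mathbb E\dim\tau.$$

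There are finitely many covers up to renaming variables, so a minimizer exists. No randomized cover does better. Lemma 4 with $j=k-t$, together with $s_j\le h(k)$, gives

$$H(\tau\mid W_k)\le F(\tau)=O(\lambda h(k)).\tag{3}$$

Let $d=\mathbb E\dim\tau$ and $s'_j=H(v_{j+1}\mid W_j,\tau)$. Given τ, each $v_j$ is determined by one bit per variable. Thus $s'_j\le d$ and $H(W_k\mid\tau)\le kd$.

For $0\le j\le k-t$, apply Lemma 4 to each law of X given τ, obtaining a randomized cover $\tau_j$. Since

$$H(\tau_j\mid W_k)\le H(\tau\mid W_k)+H(\tau_j\mid W_k,\tau),$$

the inequality $F(\tau)\le F(\tau_j)$ implies

$$\lambda d\le H(\tau_j\mid W_k,\tau)+\lambda\,\mathbb E\dim\tau_j.$$

Consequently,

$$d\le s'_j+O(s'_j-s'_{j+3})+O\big(\lambda^{-1}2^{-c(k-j)}kd\big).$$

Sum over $0\le j\le k-t$. The middle terms telescope to $O(d)$, and the last terms sum to $O(\lambda kd)=O(d)$. Hence, for an absolute positive integer b,

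$$H(W_k\mid\tau)\ge(k-t-b)d.$$

The chain rule and (3) now give

$$\begin{aligned}h(k)&=H(\tau)+H(W_k\mid\tau)-H(\tau\mid W_k)\\&\ge H(\tau)+(k-t-b)d-O(\lambda)h(k).\end{aligned}$$

Take $t=\lceil a\log((\log C)/\varepsilon)\rceil$ and $k=\lceil\log C\rceil+t+b$. For a sufficiently large absolute constant a, we have $t\ge4$ and $\lambda k\le1$, and the coefficient $O(\lambda)$ is at most ε. Then $(1+\varepsilon)h(k)\ge\Lambda_C(X)$. Finally, $2^k\le C((\log C)/\varepsilon)^{a+b+2}$, and h is nondecreasing. □

*Proof of Theorem 2.* The upper bound is (2). For large C, apply Theorem 1 with $\varepsilon=1/\log C$, $k=\lfloor\log C\rfloor$, and $C_0=C/(2(\log C)^{2\beta})$ in place of C. The lower bound follows because (1) implies

$$\Lambda_{C_0}\ge\frac{\log C_0}{\log C}\,\Lambda_C.$$

For bounded C, the first assertion holds after enlarging its implied constant. The second follows from $\Lambda_C\le(\log C)\Lambda_2$ and Lemma 2. □

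*Proof of Theorem 3.* The first assertion is the pigeonhole principle. For the second, let X be uniform on S and put $C=\max\{K(S),2\}\le N$. Every cover satisfies $H(X\mid\tau)\le\mathbb E\dim\tau\cdot\log C$. Therefore $\Lambda_C(X)\ge H(X)=\log N$.

Apply Theorem 1 with $\varepsilon/\log N$ in place of ε, using the least admissible k. Then

$$H(X\mid W_k)\le\varepsilon,\qquad 2^k\le4K(S)\big((\log N)^2/\varepsilon\big)^\beta.$$

The entropy $H(X\mid W_k)$ is the expected logarithm of the number of sentences sharing the representation of X. It is at least the probability that X is not uniquely represented. □

## 5 Examples and Limits

**Several variables.** It is not enough to separate words that occur in identical contexts. In the corpus $\{x\in\mathbb Z_q^n:\sum_i x_i=0\}$, no two sentences differ in exactly one position. Nevertheless, its $q^{n-1}$ sentences require at least $q^{1-1/n}$ groups.

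**Repeated variables.** The corpus of sentences $ww\cdots w$ of length n requires $|\mathbb V|$ groups. Templates without repeated variables certify only $|\mathbb V|^{1/n}$.

**The exceptional fraction.** Take m words, and name each unordered pair of them by a fixed-length string over two additional words. An *item* is the name of a pair followed by one of its two members.

In the corpus of all $N=m(m-1)$ items, each prefix can be followed by at most two words. Reading a template from left to right therefore leaves at most two choices per variable, so $K(S)\le2$. Yet representing every item uniquely requires $m>\sqrt N$ groups. Thus the polylogarithmic bound of Theorem 3 cannot hold for all sentences.

**The logarithmic factor.** Now let $m=2C$, and let the corpus consist of all sequences of $2C$ items. Again $K(S)\le2$, and $N\le(2C)^{4C}$. Any grouping into C groups merges at least C of the $C(2C-1)$ pairs. The fraction of uniquely represented sentences is therefore at most

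$$\Big(1-\frac1{2C-1}\Big)^{2C}<\frac1e.$$

Even for $\varepsilon=1/2$, the best grouping can need $\Omega(K(S)\log N/\log\log N)$ groups.

**The gap in Theorem 2.** Let C be even and let X be one uniform word out of $3C/2$. A cover that sends probability p to the one-variable template costs

$$(1-p)\log(3C/2)+p\log(1/p)+p\log C\ge\log C.$$

The best grouping is as balanced as possible, and its entropy is $\log(3C/2)-2/3<\log C-0.08$. So the relative error in Theorem 2 is optimal up to a factor $O(\log\log C)$.

## 6 Conclusion

Templates determine how far a vocabulary can be reduced by grouping. They give the optimal sentence entropy asymptotically as the number of groups grows. They also give, up to polylogarithmic factors, the number of groups needed to keep most sentences distinct.

These results concern retained information. They make no claim about the accuracy of trained models, and the constants are not optimized for practical vocabulary sizes. We leave open whether the factor $\log\log C$ can be removed from Theorem 2, and whether $O(K(S)\log N)$ groups suffice in Theorem 3 for fixed ε.

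## Appendix A Used notation

- $v_j$, $W_j$: the j-th bit vector of the grouped sentence, and the first j such vectors.
- $h(k)$, $s_j$: the entropies $H(W_k)$ and $H(v_{j+1}\mid W_j)$.
- $x|_G$: the restriction of x to the positions in G.
- $ay$: the coordinatewise product of $a,y\in\mathbb F_2^n$.
- $\bar a$: the coordinatewise complement of a.
- $L_P$: the span of the indicators of the blocks of P.
- $\operatorname{dist}(L,L')=\dim L+\dim L'-2\dim(L\cap L')$: the least number of one-dimensional extensions and restrictions leading from L to $L'$.
- $T_L$: the trilinear form $\sum_i a_iy_iz_i$ on $L\times L\times L^\perp$.

## Appendix B Omitted proofs

### B.1 Cited results

**Definition 1** (Ruzsa distance). *For random vectors A, B in $\mathbb F_2^n$, let $d[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies of A, B.*

**Fact 1** (Entropic Balog–Szemerédi–Gowers lemma, due to Tao; Gowers et al., 2025, Lemma A.2). *If $Z=A+B$, then*

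$$\sum_z\Pr[Z=z]\;d[(A\mid Z=z);(B\mid Z=z)]\le3I(A;B)+2H(Z)-H(A)-H(B).$$

**Fact 2** (Gowers et al., 2025, Theorem 1.8). *For any A, B there is a subspace L with $d[A;U_L]+d[B;U_L]\le11\,d[A;B]$, where $U_L$ is uniform on L.*

**Definition 2** (Ranks). *For a trilinear form T over $\mathbb F_2$, put $\operatorname{ark}T=-\log\mathbb E(-1)^{T(a,y,z)}$, with uniform arguments. The slice rank $\operatorname{srk}T$ is the least number of terms summing to T, each being a linear form in one argument times a bilinear form in the other two.*

**Fact 3** (Lampert, 2024, Theorem 1.2). *$\operatorname{srk}T\le5\operatorname{ark}T+4\log(\operatorname{ark}T+1)+29$.*

If $T\ne0$, then $T(a,y,\cdot)\ne0$ with probability at least 1/4, so $\operatorname{ark}T\ge\log(4/3)$. Fact 3 therefore gives $\operatorname{srk}T=O(\operatorname{ark}T)$ for every T.

### B.2 Two auxiliary lemmas

The first is a variant of Kneser's theorem for codes.

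**Lemma 5.** *For every subspace $L\subseteq\mathbb F_2^n$, there is a block family P with $\operatorname{dist}(L,L_P)\le17\operatorname{srk}T_L$.*

*Proof.* Put $\rho=\operatorname{srk}T_L$. The form vanishes on some $L_1\times L_2\times L_3$, where $L_1,L_2\subseteq L$ and $L_3\subseteq L^\perp$ have total codimension at most ρ. Let $A=L_1\cap L_2$, and let $A^2$ be the span of products of pairs of its elements. Then $A\subseteq A^2\subseteq L_3^\perp$. Hence

$$\operatorname{dist}(L,A)\le\rho,\qquad\dim A^2-\dim A\le\rho.$$

Take a reduced echelon basis $(b_i)$ of A. Let $B_i$ consist of the positions where $b_i$ is the only nonzero basis vector. It contains the pivot of $b_i$, so these sets form a block family P. Write $b_i=\mathbf 1_{B_i}+f_i$, and let q be the rank of the vectors $f_i$. Each linear relation among the $f_i$ gives an element of $A\cap L_P$. Thus $\operatorname{dist}(A,L_P)\le2q$, and it remains to prove $q\le8\rho$.

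For $i\ne i'$, the product $f_if_{i'}=b_ib_{i'}$ lies in $A^2$ and vanishes at every pivot. The span D of these products meets A trivially, so $\dim D\le\rho$.

In the matrix with rows $f_i$, choose a nonsingular $q\times q$ submatrix, with rows $I_0$ and columns $J_0$. Include each basis index in a random set I independently with probability 1/4, and put $g=\sum_{i\in I}f_i$. A column in $J_0$ has some weight $w\ge2$ in the full matrix. Hence g equals one there with probability $(1-2^{-w})/2\ge3/8$.

Let $J_1$ be the set of columns in $J_0$ where g equals one. For $i\in I_0\setminus I$, the vector $gf_i$ lies in D and agrees with $f_i$ on $J_1$. Deleting a row or column lowers rank by at most one, so

$$\rho\ge|I_0\setminus I|+|J_1|-q.$$

Taking expectations gives $\rho\ge3q/4+3q/8-q=q/8$. □

The second is a form of the classical spectral bound for Grassmann graphs (Delsarte, 1976).

**Lemma 6.** *Let $m\le k$, and let f be a real function of a uniform map $R:\mathbb V\to\mathbb F_2^m$. For uniform $R^+:\mathbb V\to\mathbb F_2^k$, put $g(R^+)=\mathbb E_\phi f(\phi R^+)$, where $\phi:\mathbb F_2^k\to\mathbb F_2^m$ is a uniform linear surjection. Then $\mathbb Eg=\mathbb Ef$ and $\operatorname{Var}g\le2^{m-k}\operatorname{Var}f$.*

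*Proof.* Each $\phi R^+$ is uniform, which gives the mean. View the maps as matrices, with characters $\chi_\xi(R)=(-1)^{\langle\xi,R\rangle}$. We have $\chi_\xi(\phi R^+)=\chi_{\phi^{\mathsf T}\xi}(R^+)$. The matrix $\phi^{\mathsf T}\xi$ is uniform among k-row matrices with the same row space as ξ.

A space of dimension e is the row space of $N_k(e)=\prod_{i=0}^{e-1}(2^k-2^i)$ matrices with k rows. By Parseval's identity,

$$\operatorname{Var}g=\sum_{E:\,1\le\dim E\le m}\frac1{N_k(\dim E)}\Big(\sum_{\xi:\,\operatorname{row}\xi=E}\widehat f(\xi)\Big)^2.$$

Apply Cauchy–Schwarz to each inner sum, and use $N_m(e)/N_k(e)\le2^{m-k}$ for $e\ge1$. □

### B.3 Proof of Lemma 1

**Step 1: a subspace.** Apply Fact 1 to $A=v_2$ and $B=v_1+v_2$. The maps $r_2$ and $r_1+r_2$ are independent and uniform, so the right side averages to $3(s_0-s_1)\le3\delta$. Given $v_1$, the laws of A and B are translates of each other. Apply Fact 2 to these laws, obtaining a subspace L determined by $(r_1,r_2,v_1)$.

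Write π for reduction modulo L. For any random vector Y,

$$2d[Y;U_L]=2H(\pi Y)+\dim L-H(Y).\tag{4}$$

This is at least $\dim L-H(Y)$. It is also at least $H(\pi Y)$, because $H(Y)\le H(\pi Y)+\dim L$. Therefore

$$H(\pi v_2\mid v_1)\le33\delta,\qquad\mathbb E\dim L\le s_1+33\delta.$$

The same subspace also works for $v_3$. Indeed,

$$\begin{aligned}s_1&=H(v_2+v_3\mid v_1)\\&\ge H(\pi(v_2+v_3)\mid v_1)+H(v_2\mid v_1,v_3,\pi v_2)\\&\ge H(\pi v_3\mid v_1)+s_2-2H(\pi v_2\mid v_1).\end{aligned}$$

Thus $H(\pi v_3\mid v_1)=O(\delta)$, and the average of (4) for $v_3$ given $v_1$ is $O(\delta)$. Fix a value of $r_2$ for which this last bound holds. Now L depends only on $(r_1,v_1)$, and every fresh vector v satisfies

$$H(\pi v\mid v_1)=O(\delta),\qquad\mathbb E\dim L\le s_1+O(\delta).\tag{5}$$

From here on, $r_2,r_3,r_4$ are new independent uniform maps.

**Step 2: approximate closure under products.** Define

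$$\kappa_L(a)=\dim(aL)+\dim(\bar aL)-\dim L.$$

Since $aL\oplus\bar aL=L+aL$, this is the rank of the map $y\mapsto\pi(ay)$ on L.

Take $a=v_2$ and $u=av_3+\bar av_4$. The vector u comes from the map $r_2r_3+(1+r_2)r_4$, which is uniform and independent of $r_1,r_2$. Hence $H(u\mid v_1,v_2)=s_2$.

On $L\times L$, the map $(y,y')\mapsto ay+\bar ay'$ has a kernel of dimension $\dim L-\kappa_L(a)$. Given $v_1,v_2$, the values $\pi v_3,\pi v_4,u$ determine $(v_3,v_4)$ up to this kernel. It follows that

$$s_2+s_3\le O(\delta)+s_2+\mathbb E\dim L-\mathbb E\kappa_L(v_2).$$

By (5),

$$\mathbb E\kappa_L(v_2)=O(\delta).\tag{6}$$

**Step 3: analytic rank.** For fixed L and any coset $a_0+L$,

$$\mathbb E_{a\in a_0+L}2^{-\kappa_L(a)}=\mathbb E_{y\in L,\,z\in L^\perp}\,\mathbb E_{a\in a_0+L}(-1)^{\sum_i a_iy_iz_i}\le2^{-\operatorname{ark}T_L}.$$

The inequality holds because the inner average vanishes unless $T_L(\cdot,y,z)=0$. By concavity of the logarithm, any random vector a supported on this coset satisfies

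$$H(a)-\mathbb E\kappa_L(a)\le\log\sum_{a'\in a_0+L}2^{-\kappa_L(a')}\le\dim L-\operatorname{ark}T_L.$$

Apply this to the laws of $v_2$ given $(v_1,\pi v_2)$. Their average entropy is at least $s_1-O(\delta)$. Together with (5) and (6), this gives $\mathbb E\operatorname{ark}T_L=O(\delta)$.

**Step 4: blocks.** Fact 3 and Lemma 5 provide P, determined by L, with $\mathbb E\operatorname{dist}(L,L_P)=O(\delta)$. A one-dimensional change in L changes each of $\dim L$, $H(v\bmod L)$ and $\kappa_L(a)$ by at most one. So (5) and (6) also hold for $L_P$. This proves the first two assertions.

Finally, $\kappa_{L_P}(v_2)$ counts the blocks on which $v_2$ is nonconstant. The map $r_2$ is independent of $(X,P)$. Each block on which X is nonconstant is therefore counted with probability at least 1/2, which proves the third assertion. □

### B.4 Proof of Lemma 2

Fix $\mathbb V$ and n. Let $A^*$ be the least constant such that $\Lambda_2\le A^*s_0$ for all languages over $\mathbb V$ of any fixed length at most n. This constant is finite. Indeed, $m=\lceil2\log|\mathbb V|\rceil$ bits separate all words with probability at least 1/2, so

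$$\Lambda_2\le H(X)\le2h(m)\le2ms_0.$$

Let ℓ be a large absolute integer. By telescoping, some $j<\ell$ has $s_j-s_{j+3}\le3s_0/\ell$. Apply Lemma 1 to the laws of X given $W_j$. We obtain P, determined by $W_{j+1}$ and the corresponding maps, with $\mathbb E|P|=O(s_0)$.

Call a block *good* if X is constant on it. Let Z consist of $W_{j+1}$ and the set of good blocks, so that $H(Z)\le\ell s_0+\mathbb E|P|$. Let G be the set of positions outside the good blocks. Given Z, the restriction $v|_G$ of a fresh vector is determined by $v\bmod L_P$ and one bit for each block that is not good. For large enough ℓ,

$$H(v|_G\mid Z)=O(s_0/\ell)\le s_0/2.$$

Use one variable for each good block. On G, use an optimal cover for the law of $X|_G$ given Z. This defines a cover for every choice of $r_1,\ldots,r_{j+1}$, and averaging gives

$$\Lambda_2(X)\le H(Z)+\mathbb E|P|+A^*s_0/2.$$

Hence $A^*\le O(1)+A^*/2$, so $A^*=O(1)$. □

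### B.5 Proof of Lemma 3

Put $m=j+1$. Throughout this proof, fresh vectors are restricted to G.

Apply Lemma 1 to the laws of $X|_G$ given $W_j$. Their slopes of index 0 average to $\sigma_j$, and their slopes of index 3 average to at least $\sigma_{j+3}$. We obtain a rule $P(R,x)$, for maps $R:\mathbb V\to\mathbb F_2^m$, that depends on x only through $R(x)$. For uniform R, the family $P=P(R,X)$ satisfies

$$\mathbb E|P|\le\sigma_j+O(\delta),\qquad H(v\bmod L_P\mid R(X))=O(\delta).\tag{7}$$

Moreover, X is nonconstant on $O(\delta)$ of its blocks in expectation. Since $\delta\le\sigma_j\le h(k)$, we also have $\mathbb E|P|=O(h(k))$.

For each nonempty $B\subseteq G$, define

$$p_B(x)=\Pr_R[B\in P(R,x)],$$

and write $p_B$ for $p_B(X)$.

**Step 1: most blocks do not depend on the grouping.** Take a uniform $R^+$ with $m+1$ bits and independent uniform surjections $\phi,\phi'$ onto $\mathbb F_2^m$. Put $P_1=P(\phi R^+,X)$ and $P_2=P(\phi'R^+,X)$.

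The classes of a vector modulo $L_{P_1}$ and $L_{P_2}$ determine it up to their intersection. By (7),

$$\sigma_{j+2}=H(v\mid R^+(X))\le O(\delta)+\mathbb E\dim(L_{P_1}\cap L_{P_2}).$$

The size bound in (7) then gives $\mathbb E\operatorname{dist}(L_{P_1},L_{P_2})=O(\delta)$.

The intersection is closed under products, so it is spanned by the indicators of its disjoint minimal supports. Each such support is a union of blocks of $P_1$ and also a union of blocks of $P_2$. It is either a common block or contains at least three members of $P_1\triangle P_2$. Thus

$$\dim(L_{P_1}\cap L_{P_2})\le|P_1\cap P_2|+\tfrac13|P_1\triangle P_2|,$$

or equivalently $|P_1\triangle P_2|\le3\operatorname{dist}(L_{P_1},L_{P_2})$.

For fixed X and B, apply Lemma 6 to $f(R)=\mathbf 1[B\in P(R,X)]$. We get

$$\Pr[B\in P_1\triangle P_2\mid X]=2\big(p_B(1-p_B)-\operatorname{Var}g\big)\ge p_B(1-p_B).$$

Summing over B yields

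$$\mathbb E\sum_Bp_B(1-p_B)=O(\delta).\tag{8}$$

**Step 2: the family Q.** Draw an auxiliary threshold α uniformly from $[1/2,3/4]$, and set

$$Q=\{B:p_B>\alpha\text{ and }X\text{ is constant on }B\}.$$

Distinct overlapping sets never occur together in P, so they cannot both have probability above 1/2. Hence Q is a block family. By (8),

$$\mathbb E|Q\setminus P|\le\mathbb E\sum_{B:\,p_B>1/2}(1-p_B)=O(\delta),$$

$$\mathbb E|P\setminus Q|\le O(\delta)+\mathbb E\sum_{B:\,p_B\le3/4}p_B=O(\delta).$$

The first bound and (7) prove assertion 1. Given P and Q, the restriction of v to $G\setminus\bigcup Q$ is determined by $v\bmod L_P$ and one bit per block of $P\setminus Q$. Taking $R=(r_1,\ldots,r_m)$ proves assertion 2.

**Step 3: estimating Q from $W_k$.** Put $t=k-m\ge3$ and $R^+=(r_1,\ldots,r_k)$. From $R^+$ and $W_k$ we can compute

$$\widehat p_B=\Pr_\phi[B\in P(\phi R^+,X)].$$

For fixed X, Lemma 6 shows that $\widehat p_B$ has mean $p_B$ and variance at most $2^{-t}p_B(1-p_B)$. Define an estimate and a larger list by

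$$\widehat Q=\{B:\widehat p_B>\alpha\text{ and }R^+(X)\text{ is constant on }B\},$$

$$\mathcal D=\{B:\widehat p_B>1/4\}.$$

Fix X and B. There are three ways for Q and $\widehat Q$ to disagree on B.

- If $p_B\ge1/4$, the threshold separates $p_B$ from $\widehat p_B$ with probability at most $4\mathbb E|\widehat p_B-p_B|\le8\cdot2^{-t/2}p_B$.
- If $p_B<1/4$, separation requires $\widehat p_B>1/2$. By Chebyshev's inequality, this has probability at most $16\cdot2^{-t}p_B$.
- If both exceed the threshold, the constancy tests must disagree. This requires $p_B>1/2$ and has probability at most $2^{-k}\le2\cdot2^{-t}p_B$.

Since $\mathbb E\sum_Bp_B=\mathbb E|P|$, we conclude that

$$\mathbb E|Q\triangle\widehat Q|=O(2^{-t/2}h(k)),\qquad\mathbb E(|\mathcal D|+|Q|)=O(h(k)).\tag{9}$$

Chebyshev's inequality also gives, for every $B\in Q$,

$$\Pr[B\notin\mathcal D\mid X,\alpha]\le2^{2-t}.\tag{10}$$

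**Step 4: the entropy of the errors.** A missing block may be expensive to name, so (9) alone is insufficient. We use a sequential code in the spirit of Shearer's lemma (Chung et al., 1986).

Order all sets B. Let $q_B$ be the conditional probability that $B\in Q$, given α and the membership indicators of the earlier sets. Then $q_B$ is determined by $(X,\alpha)$, and

$$\mathbb E\sum_Bq_B=\mathbb E|Q|,\qquad\mathbb E\sum_{B\in Q}\log(1/q_B)\le H(Q).$$

Put $\theta=2^{-t}$. Given $W_k$, predict the membership indicators in order as follows. For $B\in\mathcal D$, assign probability $1-\theta$ to agreement with $\widehat Q$. For $B\notin\mathcal D$, assign probability $\theta q_B$ to membership.

Entropy is at most cross-entropy. Using $\widehat Q\subseteq\mathcal D$ and $-\log(1-z)\le2z$ for $0\le z\le1/2$, we obtain

$$H(Q\mid W_k)\le t\,\mathbb E|Q\triangle\widehat Q|+2\theta\,\mathbb E(|\mathcal D|+|Q|)+\mathbb E\sum_{B\in Q\setminus\mathcal D}\log(1/q_B).$$

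By (10), the last term is at most

$$2^{2-t}H(Q)\le2^{2-t}\big(h(k)+H(Q\mid W_k)\big).$$

Since $2^{2-t}\le1/2$, we can move the conditional entropy to the left side. With (9), this gives $H(Q\mid W_k)=O(t2^{-t/2}h(k))$, which implies assertion 3. □

### B.6 Proof of Lemma 4

We maintain a record Z of the block families chosen so far. It is determined by X and auxiliary randomness. Let G be the set of positions not yet covered, and put

$$\sigma_i=H(v_{i+1}|_G\mid W_i,Z).$$

For the current record, these numbers are nonincreasing in i. Because Z does not depend on the maps $r_i$, Lemma 3 applies to the laws of X given Z. In its averaged bounds we use $H(W_k\mid Z)\le h(k)$.

**The first round.** Let $\delta=s_j-s_{j+3}$. Apply Lemma 3 at index j to all positions. This produces at most $s_j+O(\delta)$ blocks in expectation and leaves $\sigma_{j+1}=O(\delta)$.

**Further rounds.** Fix a large absolute integer $\ell\ge4$, and perform $M=\lfloor(k-j)/(2\ell)\rfloor$ more rounds. Round $u=1,\ldots,M$ starts at index $i=j+1+(u-1)\ell$. Write σ for the current value of $\sigma_i$.

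Some $j'\in\{i,\ldots,i+\ell-1\}$ satisfies $\sigma_{j'}-\sigma_{j'+3}\le3\sigma/\ell$. Apply Lemma 3 at $j'$, which is allowed because $k-j'\ge(k-j)/2\ge\ell$. This adds $O(\sigma)$ blocks in expectation. For the updated record,

$$\sigma_{i+\ell}\le\sigma_{j'+1}=O(\sigma/\ell)\le\sigma/2.$$

All rounds together therefore produce at most $s_j+O(\delta)$ blocks in expectation. Their indices are distinct and at most $j+(k-j)/2$. Summing assertion 3 of Lemma 3, and using $\delta\le h(k)$, we find that the final record satisfies

$$H(Z\mid W_k)=O(2^{-(k-j)/8}h(k)),\qquad\sigma_k=O(2^{-M}h(k)).\tag{11}$$

**The remaining positions.** Put $m=\lceil2^{M/2}\rceil$. Apply m auxiliary independent uniform maps $\mathbb V\to\mathbb F_2$ to $X|_G$, and call the result Y. Then

$$H(Y\mid W_k,Z)\le m\sigma_k,\qquad H(Y\mid Z)\le h(k)+m\sigma_k.$$

The slopes of $X|_G$ given Z are nonincreasing. One further fresh vector therefore satisfies

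$$H(v|_G\mid Y,Z)\le\frac{H(Y\mid Z)}m\le\frac{h(k)}m+\sigma_k.$$

Apply Lemma 2 to the laws of $X|_G$ given $(Y,Z)$. It provides a template $\tau'$ for these positions with

$$H(\tau'\mid Y,Z)+\mathbb E\dim\tau'=O(2^{-M/2}h(k)).$$

Let τ use one variable for each recorded block and use $\tau'$ on G. It depends only on X and auxiliary randomness, and X matches it. Its expected dimension is at most

$$s_j+O(\delta)+O(2^{-M/2}h(k)).$$

Finally,

$$H(\tau\mid W_k)\le H(Z\mid W_k)+H(Y\mid W_k,Z)+H(\tau'\mid Y,Z).$$

By (11), both bounds of the lemma hold with $c=1/(4\ell)$. □
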